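# How Long May the Links Stay Silent? Exact Consensus Thresholds for Compounded-Order Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ scalar averaging agents of Caputo orders $0<\alpha_1\le\dots\le\alpha_n\le1$, with $\alpha_1<1$. The weights are nonnegative and time-varying, with total at most $\gamma$ per agent, and received states may have bounded delays. Each edge of a fixed digraph with a globally reachable node must accumulate a fixed amount of weight in every window $[t,t+T(t)]$, where $T\ge1$ is nondecreasing. Other edges are arbitrary. We prove that this guarantees consensus if and only if
$$\frac{t^{\alpha_1}}{T(t)}\prod_{i=3}^n r_i(T(t))\to\infty,$$
where $r_i(T)=T^{-1-\alpha_i}$ for a fractional-order agent and $r_i(T)=e^{-\gamma T}$ for an integer-order agent. Thus fractional networks tolerate polynomially growing windows, while for $n\ge3$ one integer-order agent makes the threshold logarithmic. For balanced weights without delays, the exact condition is $T(t)=o(t^{\alpha_2})$ if at least two agents are fractional, and there is no restriction on $T$ if exactly one is.

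## 1. Introduction

Fractional derivatives describe systems with long memory, such as viscoelastic materials and media that trap particles [1,2]. In a network, memory has two opposite effects. A fractional agent that stops listening drifts back to its initial state. But it also forgets a received message only polynomially fast, whereas an integer-order agent can forget it exponentially fast.

For integer-order agents, intermittent communication is well studied. Moreau [3] proved consensus when the network is connected over windows of bounded length, and showed in discrete time that unbounded windows can destroy it [4]. Slowly growing windows were treated in discrete time in [5,6], and decaying weights in [7]. Long windows are harmless if interactions are reciprocal [8], or if the total weight in each window is bounded [9].

Coordination of fractional agents goes back to Cao, Li, Ren and Chen [10]. Yang, Guo, Zhu and Cao [11] studied *compounded-order* networks, which contain both kinds of agent, with constant weights. Later work on fractional networks gives sufficient conditions for time-dependent gains [12] and for intermittent control with a window of fixed length [13]. We know of no earlier result that determines how rarely the agents of a compounded-order network may communicate.

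This paper gives the exact worst-case answer for directed networks, and for balanced networks without delays. The directed threshold involves every order except the second smallest. The balanced threshold involves only the second smallest. Section 2 recalls fractional calculus, and Section 3 states the problem and three lemmas. Section 4 proves the thresholds. Examples and conclusions are in Sections 5 and 6.

## 2. Fractional Calculus

Let $I^\beta f(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}f(s)\,ds$, and let $I^0$ be the identity. The Caputo derivative of order $\alpha\in(0,1]$ is $f^{(\alpha)}=I^{1-\alpha}f'$. For locally bounded $u$, the equation $f^{(\alpha)}=u$ means $f=f(0)+I^\alpha u$. If $u$ is bounded, then $f$ is uniformly $\alpha$-Hölder continuous.

For $\gamma>0$, define the Mittag-Leffler kernel and its tail by
$$k(t)=\gamma t^{\alpha-1}E_{\alpha,\alpha}(-\gamma t^\alpha),\qquad \bar k(t)=\int_t^\infty k.$$
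We use the following standard facts [1,14]. The kernel $k$ is a positive decreasing probability density with Laplace transform $\gamma/(\gamma+s^\alpha)$, and $k(t)\le\gamma t^{\alpha-1}/\Gamma(\alpha)$. For $t\ge1$ it lies between two positive multiples of
$$r(t)=\begin{cases}t^{-1-\alpha},&\alpha<1,\\ e^{-\gamma t},&\alpha=1.\end{cases}$$
Finally,
$$f^{(\alpha)}+\gamma f=\gamma z\quad\Longleftrightarrow\quad f=f(0)\bar k+k*z.\tag{1}$$
For the order $\alpha_i$ we write $k_i,\bar k_i,r_i$.

## 3. Problem statement

Let $n\ge2$, $0<\alpha_1\le\dots\le\alpha_n\le1$ and $\alpha_1<1$. Consider
$$x_i^{(\alpha_i)}(t)=u_i(t):=\sum_{j\ne i}a_{ij}(t)\,[x_j(t-\tau_{ij}(t))-x_i(t)].\tag{2}$$
The weights and delays are Borel functions with
$$a_{ij}\ge0,\qquad a_{ii}=0,\qquad \sum_j a_{ij}\le\gamma,\qquad 0\le\tau_{ij}\le\tau.$$
Only received states are delayed. The delay in an agent's own state considered in [11] is not covered. Initial data are continuous on $[-\tau,0]$, and by an affine change we may take their values in $[0,1]$. Picard iteration gives a unique continuous solution. *Consensus* means $x_i(t)-x_j(t)\to0$ for all $i,j$.

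An edge $(i,j)$ means that $i$ listens to $j$. A node is globally reachable if every other node has a path to it. For nondecreasing $T:[0,\infty)\to[1,\infty)$ we use two conditions.

**(A)** There are $\delta>0$ and a digraph $\mathcal G$ on the agents, with a globally reachable node, such that $\int_t^{t+T(t)}a_{ij}\ge\delta$ for every edge $(i,j)$ of $\mathcal G$ and all large $t$.

**(B)** The same holds, but $\mathcal G$ may depend on $t$.

Weights outside $\mathcal G$ need not vanish. A condition *guarantees consensus* if every system (2) satisfying it reaches consensus from all initial data.

Constants $c,C>0$, and those implied by $\lesssim,\gtrsim,\asymp$, depend only on $n,\gamma,\delta,\tau$, the orders, and any constants in the hypotheses.

We use the familiar semi-Markov representation of fractional equations [2,15]. Put $P_{ij}=a_{ij}/\gamma$ for $j\ne i$, $P_{ii}=1-\sum_{j\ne i}P_{ij}$ and $\tau_{ii}=0$. A *position* is a pair $(i,t)$, and $x(i,t)=x_i(t)$. A random walk $(X_\ell)$ moves backwards in time. From $(i,t)$ with $t>0$, it draws $\xi$ with density $k_i$ and sets $s=t-\xi$.

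- If $s\le0$, it moves to $(i,0)$.
- Otherwise it moves to $(j,s-\tau_{ij}(s))$ with probability $P_{ij}(s)$.

The walk stops once its time is nonpositive, which happens almost surely. For a given $t$, let $Q_R$ be the set of positions with time in $[t-R,t]\cap[-\tau,\infty)$.

**Lemma 1.** The sequence $x(X_\ell)$ is a martingale, and $0\le x\le1$. If $1+\tau\le R<t/3$ and $R'\ge8R$, then for a walk started in $Q_{3R}$, the first position outside $Q_{3R}$ lies outside $Q_{R'}$ with probability $\lesssim(R/R')^{\alpha_1}$.

**Proof.** The martingale property is (1) with $z(s)=\sum_jP_{ij}(s)x_j(s-\tau_{ij}(s))$. Since $x$ is locally bounded, optional stopping gives $0\le x\le1$.

A step from $Q_{3R}$ to the outside of $Q_{R'}$ needs $\xi>R'/2$, while $\xi>3R$ already forces an exit from $Q_{3R}$. For every $i$,
$$\bar k_i(R'/2)\lesssim(R/R')^{\alpha_1}\bar k_i(3R).$$
Sum this over the steps taken from $Q_{3R}$. ∎

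Let $E$ be a Borel set of positions with positive times, and put $\sigma=\min\{\ell\ge1:X_\ell\in E\}$. Define $H_i(t)=\mathbb E_{(i,t)}2^{-\sigma}$. Let $\widetilde H$ equal $1$ on $E$ and $H$ elsewhere. Conditioning on the first step gives
$$H_i=k_i*h_i,\qquad h_i(s)=\frac12\sum_jP_{ij}(s)\widetilde H_j(s-\tau_{ij}(s)).\tag{3}$$

The next lemma adds up many small chances of reaching $E$, however the walk moves between the orders.

**Lemma 2.** Let $0<p\le1\le L\le pR^{\alpha_1}$ and $t>2R$. Suppose numbers $w_q\ge0$, indexed by the integers in $[t-2R,t-R-1]$, satisfy:

1. their sum is $\gtrsim R/L$;
2. their sum over any interval of length $L$ is $\lesssim1$;
3. $h_i\gtrsim pw_q$ on $[q,q+1+\tau]$ for all $i$ and $q$.

Then $\mathbb P(\sigma<\infty)\gtrsim1$ from every position in $Q_R$.

**Proof.** Fix $0\le\varphi\in C_c^\infty(0,1)$ with integral $1$, and let $f=I^{\alpha_1}\varphi$, extended by zero. Then $f$ is smooth and bounded, and $f(s)\asymp s^{\alpha_1-1}$ for $s\ge1$. For $\alpha\in[\alpha_1,1]$ we have $f^{(\alpha)}=(I^{1-\alpha+\alpha_1}\varphi)'$. The kernel of this integral is nonincreasing, so
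$$f^{(\alpha)}\le C\,\mathbf 1_{[0,1]}\qquad(\alpha=\alpha_1,\dots,\alpha_n,1).\tag{4}$$

Put $\psi(s)=\sum_qw_qf(s-q)$. Conditions 1 and 2 give $\psi\gtrsim R^{\alpha_1}/L$ on $[t-R,t]$ and
$$\sup\psi\lesssim\sum_{0\le j\le R/L+1}(1+jL)^{\alpha_1-1}\lesssim R^{\alpha_1}/L.$$
Regard $\psi$ as a function of positions. By (1), $\psi=k_i*(\psi+\psi^{(\alpha_i)}/\gamma)$. Hence its expected decrease in one step from $(i,v)$ is
$$\int_0^vk_i(v-s)\Big[\frac{\psi^{(\alpha_i)}(s)}{\gamma}+\sum_jP_{ij}(s)\big(\psi(s)-\psi(s-\tau_{ij}(s))\big)\Big]ds.$$
By (4) and condition 3, the bracket is at most $C\sum_qw_q\mathbf 1_{[q,q+1+\tau]}(s)\le Ch_i(s)/p$. The expected decrease is therefore at most $CH_i(v)/p$. Moreover,
$$\mathbb E\sum_{\ell<\sigma}H(X_\ell)=\mathbb E\sum_{\ell<\sigma}2^{-(\sigma-\ell)}\le\mathbb P(\sigma<\infty).$$
Since $\psi$ vanishes where the walk stops,
$$R^{\alpha_1}/L\lesssim\psi(X_0)\le(\sup\psi+C/p)\,\mathbb P(\sigma<\infty).$$
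Now use $1/p\le R^{\alpha_1}/L$. ∎

**Lemma 3.** Suppose there are no delays, $\alpha_i<1$, and all states converge to $x^*\ne x_i(0)$. Then $t^{\alpha_i-1}\int_{2t}^{3t}\sum_ja_{ij}\to\infty$.

**Proof.** We have
$$\int_0^tu_i=I^{1-\alpha_i}(x_i-x_i(0))(t)\sim\frac{(x^*-x_i(0))\,t^{1-\alpha_i}}{\Gamma(2-\alpha_i)},$$
whereas $|u_i|\le o(1)\sum_ja_{ij}$. ∎

## 4. Coordination control for compounded-order systems with intermittent links

**Theorem 1.** Condition (A) guarantees consensus of (2) if and only if
$$\Theta_T(t):=\frac{t^{\alpha_1}}{T(t)}\prod_{i=3}^nr_i(T(t))\longrightarrow\infty.\tag{5}$$
If (5) fails, there is a counterexample without delays.

**Proof.** Steps 1 and 2 prove sufficiency. Step 3 proves necessity.

**Step 1: one block of time.** Fix a large $t$ and put
$$\lambda=3\tau+2,\quad T=\max\{T(t),\lambda\},\quad T'=T+\tau,\quad r_i=r_i(T),\quad \Pi=\prod_{i\ge3}r_i.$$
Then $t^{\alpha_1}\Pi/T\asymp\Theta_T(t)$. Since $1\ge r_i\gtrsim r_j$ for $i\le j$,
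$$\prod_{i\in S}r_i\gtrsim\Pi\qquad\text{whenever }|S|\le n-2.\tag{6}$$

*Claim.* Let $B\subset[t/2,t]$ be an interval of length $56nT$. Suppose $E\cup E'$ contains all positions with time in $[\min B-1-\tau,\max B]$. Then, for one of the two sets, there are $w_q\ge0$, $q\in B\cap\mathbb Z$, such that $\sum w_q=1$ and $h_i\gtrsim\Pi w_q$ on $[q,q+1+\tau]$ for all $i,q$.

Write $H,h$ for the functions of $E$, and $H',h'$ for those of $E'$. Call agent $i$ *red* at $s\in B$ if $\int_{s-1}^sh_i\ge1/4$, and *blue* if the same holds for $h_i'$. Every agent always has at least one colour, because $h_i+h_i'\ge1/2$.

Choose a spanning tree of $\mathcal G$ in which each child listens to its parent. If $j$ is a child of $i$ and $s'\ge s$, then (3) gives
$$H_j(s')\ge\frac1{2\gamma}\int_{s-T}^sk_j(s'-v)\,a_{ji}(v)\,H_i(v-\tau_{ji}(v))\,dv.\tag{7}$$
Remove a leaf $o$ other than the root, and call the remaining tree $U$. Let $U_0$ consist of the agents of $U$ whose path to the root, including both ends, contains only integer-order agents. Put $l=|U_0|$.

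The following facts hold within $B$, and likewise for blue. The first follows from (3), the second from (7), and the third by iterating (7).

- **(F1)** If $i$ is red at $s$, then $H_i(s+v)\ge k_i(v+1)/4$ for $v\ge0$.
- **(F2)** If $H_i\ge w$ on $[s-T',s]$ and $j$ is a child of $i$, then $H_j(s)\gtrsim r_jw$. If $j$ is fractional, this bound persists to the end of $B$.
- **(F3)** If the root is red at $s_0$ and $j\in U_0$ has depth $b$, then $H_j(s)\gtrsim e^{-\gamma(s-s_0)}$ for $s\ge s_0+bT'$.

Say that red *serves* $i$ at $s$ if $H_i\gtrsim\Pi$ on $[s,s+\lambda]$, and similarly for blue. Call $s$ *good* if one colour serves all of $U$ at $s$. We show that $B$ contains an interval of good times of length $T+2$. Divide $B$ into consecutive periods $B_1,\dots,B_7$ of length $8nT$.

If the root keeps one colour throughout $B_1$, apply (F1) and then (F2) down the tree. The resulting products omit the root and $o$, so (6) gives the required interval in the second half of $B_1$.

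We may therefore assume that the root takes both colours during $B_1$. Let $i\in U\setminus U_0$, and let $f$ be the first fractional agent on the path from the root down to $i$. If $f$ has depth $b$, then (F1)–(F3) give it a persistent lower bound $c\,e^{-\gamma bT}r_f$ in both colours. Continuing with (F2), we obtain from $B_3$ on
$$H_i,\ H_i'\gtrsim\prod_{j\text{ on the path from the root to }i}r_j.$$
By (6), both colours serve $i$, unless this path is all of $U$. In that case we call $i$ *exceptional*. Also, if $l\ge1$, then (F3) and (6) show that from $B_3$ on,
$$\text{a colour of the root at }s-(l-1)T'\text{ serves all of }U_0\text{ at }s.\tag{8}$$

If there is no exceptional agent, all times in $B_3$ are good. The same is true if $l=0$, since by (F1) we may use the exceptional agent's own colour.

In the remaining case, $U$ is a path that starts with $l$ integer-order agents, $1\le l\le n-2$, followed by a fractional agent $f$. Say $f$ is blue at the start of $B_3$. By (F1), (F2) and (6), blue serves $U\setminus U_0$ from $B_4$ on. There are two possibilities.

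- For every $s\in B_4$, every agent of $U_0$ is blue at some time in $[s-lT',s]$. Then (F1) gives $H_i'\gtrsim e^{-\gamma lT}\gtrsim\Pi$ on $[s,s+\lambda]$ for $i\in U_0$. All times in $B_4$ are good.
- Some agent of $U_0$ is red throughout $[s-lT',s]$, for some $s\in B_4$. Then (F2) carries red to $f$, where it persists, and on to the descendants of $f$ in $U$. The products omit the root, so both colours serve $U\setminus U_0$ from $B_6$ on. By (8), all times in $B_6$ are good.

This gives the good interval. For each integer $q$ such that $q-2\tau-1$ lies in it, put
$$w_q=\int_{q-\tau-1}^{q-\tau}a_{oj}\le\gamma,$$
where $j$ is the parent of $o$. These numbers sum to at least $\delta$. So one colour, say red, serves $U$ for a set of indices with total weight at least $\delta/2$. Set the other $w_q$ to zero.

For each retained $q$, (3) gives $H_o\gtrsim k_o(2\tau+2)\,\Pi w_q$ on $[q-\tau,q+1+\tau]$. Hence $H_i\gtrsim\Pi w_q$ there for every agent $i$, and so $h_i\gtrsim\Pi w_q$ on $[q,q+1+\tau]$. Normalizing the $w_q$ proves the Claim.

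**Step 2: decay of oscillation.** We follow the scheme of Bass and Levin [16] for Hölder estimates. Let $\omega(R)$ be the oscillation of $x$ on $Q_R$. Put
$$L=56nT,\qquad R_0=(2L/\Pi)^{1/\alpha_1}\asymp t\,\Theta_T(t)^{-1/\alpha_1}.$$
Let $K\ge8$ and $R_0\le R\le t/6$. Split $Q_{3R}$ into $E$ and $E'$ according to whether $x$ is at least, or below, the midpoint of its range on $Q_{KR}$.

Apply the Claim to $\lfloor(R-1)/L\rfloor$ consecutive blocks in $[t-2R,t-R-1]$. One of the sets, say $E$, is selected in at least half of them. By Lemma 2 with $p=\Pi$, the walk from any point of $Q_R$ hits $E$ with probability $\gtrsim1$.

Stop the walk when it hits $E$ or leaves $Q_{3R}$. The quantity $x-\inf_{Q_{KR}}x$ is at least $\omega(KR)/2$ on $E$, is nonnegative on $Q_{KR}$, and is at least $-\omega(K^{j+1}R)$ on $Q_{K^{j+1}R}$. Lemma 1 therefore gives
$$\omega(R)\le(1-c)\,\omega(KR)+C\sum_{j\ge1}K^{-j\alpha_1}\omega(K^{j+1}R),$$
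with $c,C$ independent of $K$. Choose $K$ large and then $\eta>0$ small, so that
$$(1-c)K^\eta+C\sum_{j\ge1}K^{(j+1)\eta-j\alpha_1}\le1.$$
The bound $\omega(R)\le(6R/t)^\eta$ is trivial for $R\ge t/6$, and downward induction extends it to all $R\ge R_0$. Thus
$$\max_{i,j}|x_i(t)-x_j(t)|\lesssim\Theta_T(t)^{-\eta/\alpha_1}\to0.$$

**Step 3: necessity.** If (5) fails, choose $t_\nu\to\infty$ with $\Theta_T(t_\nu)$ bounded and $t_{\nu+1}>3t_\nu+T_\nu$, where $T_\nu=T(t_\nu)$. Necessarily $T_\nu\to\infty$.

Let $\mathcal G$ be the path $1\to3\to4\to\dots\to n\to2$, and call agents $3,\dots,n$ *relays*. Define the weights as follows.

- Outside the intervals $J_\nu=[2t_\nu,3t_\nu]$, every edge of $\mathcal G$ has weight $\gamma$.
- On $J_\nu$, the $b$-th edge has weight $\gamma$ on the *pulses* $[b-1,b)+T_\nu\mathbb Z$, and is off otherwise.
- A relay whose edge is off gives weight $\gamma$ to agent 1.

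All other weights and all delays vanish. Condition (A) holds with $\delta=\gamma$. Indeed, a window starting in $[t_\nu,3t_\nu]$ contains a full period, and any other late window begins with a unit interval outside all $J_\nu$.

Take $x_1(0)=1$ and all other initial values $0$, so that $x_2\equiv0$. If $n=2$, then $\int_{J_\nu}a_{12}=O(t_\nu^{1-\alpha_1})$, and Lemma 3 excludes consensus.

Let $n\ge3$. Write $t=t_\nu$, $T=T_\nu$ and $\Pi=\prod_{i\ge3}r_i(T)$, with $\nu$ large. Start the walk at $(1,3t)$. Until it leaves $J_\nu$, it agrees with the walk for the periodic schedule on the whole line, which we now estimate.

When the walk enters a relay $i$, the pulses of that relay's edge lie at backward distances at least $T-2,\,2T-2,\dots$. The walk advances along $\mathcal G$ with probability at most $\sum_{j\ge1}k_i(jT-2)\lesssim r_i(T)$, and otherwise returns to agent 1. So each departure from agent 1 reaches agent 2 before returning with probability $\lesssim\Pi$.

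Next we show that from any position at agent 1, the walk stays there for $N=\lfloor T/16\rfloor$ steps with probability $\gtrsim1$. Put $\theta=1-1/N$ and $g=\sum_{j\ge1}\theta^jk_1^{*j}$. The Laplace transform of $g$ is $\theta\gamma/(s^{\alpha_1}+(1-\theta)\gamma)$. Hence $g$ is decreasing, $\int g\le N$, and $g(v)\lesssim v^{\alpha_1-1}$.

Suppose no pulse of the first edge lies within backward distance $D$. Since $\theta^N\ge1/4$, the probability of landing in such a pulse within $N$ steps is at most
$$4\sum_{j\ge0}g(D+jT)\le4g(D)+4N/T\le\tfrac12$$
for a large constant $D$. If a pulse does lie within that distance, one step with $\xi\in(D+1,D+2)$ leads to the previous situation. This proves the assertion.

Let $M=\lfloor\varepsilon t^{\alpha_1}\rfloor$. At most $1+M/N$ stays of length at least $N$ begin in the first $M$ steps. So the expected number of all stays that begin there is $\lesssim1+M/T$. The probability of reaching agent 2 within $M$ steps is therefore
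$$\lesssim\Pi(1+M/T)\le\Pi+\varepsilon\,\Theta_T(t).$$
Also, $\mathbb E\min(\xi,t)\lesssim t^{1-\alpha_1}$ at every agent. By Markov's inequality, the walk leaves $J_\nu$ within $M$ steps with probability $\lesssim\varepsilon$.

Fix a small $\varepsilon$. Since $\Pi\to0$, for large $\nu$ neither event occurs with probability at least $1/2$. In that case at least $\lfloor M/n\rfloor$ of the first $M$ positions are at agent 1. From each of them, the original walk jumps directly to $(1,0)$ with probability at least $\bar k_1(3t)$. These jumps are mutually exclusive, so
$$x_1(3t)\ge\tfrac12\lfloor M/n\rfloor\,\bar k_1(3t)\gtrsim\varepsilon.$$
As $x_2\equiv0$, consensus fails. ∎

**Corollary 1.** Let $n\ge3$. Suppose $m$ agents have order $1$ and the others have order $\alpha<1$, where $1\le m<n$. Put $m'=\min(m,n-2)$ and $b=1+(n-2-m')(1+\alpha)$. Then (A) guarantees consensus if and only if
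$$T(t)-\frac{\alpha\log t-b\log\log t}{m'\gamma}\longrightarrow-\infty.$$

**Proof.** Here $\log\Theta_T=\alpha\log t-F(T)$, where $F(T)=m'\gamma T+b\log T$. At the displayed fraction, $F$ equals $\alpha\log t+O(1)$. Also $m'\gamma\le F'\le m'\gamma+b$ on $[1,\infty)$. ∎

**Corollary 2.** There is $\kappa=\kappa(n)$ such that (B) guarantees consensus whenever $\Theta_{\kappa T}\to\infty$.

**Proof.** With $t$ and $T$ as in Step 1, label consecutive windows of length $T$ by rooted spanning trees supplied by (B). By van der Waerden's theorem, there is $W=W(n)$ such that any $W$ consecutive windows contain $112n+1$ equally spaced windows with the same label. Let their spacing be $jT$, with $j\le W$.

Their span contains a block of length $56n\cdot2jT$ in which every interval of length $2jT$ contains one of these windows. Step 1 applies to this block with $2jT$ in place of $T$. Step 2 then applies with $L=WT$ and $p=\prod_{i\ge3}r_i(2WT)$. Take $\kappa=2W$. ∎

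**Corollary 3.** If all agents are fractional, each of (A) and (B) guarantees consensus if and only if
$$T(t)=o(t^\beta),\qquad\beta=\frac{\alpha_1}{n-1+\alpha_3+\dots+\alpha_n}.$$

**Proof.** In this case $\Theta_{\kappa T}\asymp\Theta_T=(t^\beta/T)^{\alpha_1/\beta}$, and (A) implies (B). ∎

Call the weights *balanced* if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$.

**Theorem 2.** Consider systems (2) with balanced weights and no delays.

(a) If $\alpha_2<1$, each of (A) and (B) guarantees consensus in this class if and only if $T(t)=o(t^{\alpha_2})$.

(b) If $\alpha_2=1$, a given system reaches consensus from all initial data if and only if the edges with $\int_0^\infty a_{ij}=\infty$ connect all agents, ignoring directions.

Whenever consensus holds, all states converge to the mean $x^*$ of the initial values of the agents of order $\alpha_1$.

**Proof.** **Step 1: energy.** For smooth $y$ and $\alpha<1$, integration by parts gives the standard identity (cf. [17])
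$$2yy^{(\alpha)}=(y^2)^{(\alpha)}+\frac1{\Gamma(1-\alpha)}\Big[\frac{(y(t)-y(0))^2}{t^\alpha}+\alpha\int_0^t\frac{(y(t)-y(s))^2}{(t-s)^{1+\alpha}}ds\Big].$$
For $\alpha=1$ the last term is absent. Integrate in time and use $\int_0^t(y^2)^{(\alpha)}\ge-y(0)^2t^{1-\alpha}/\Gamma(2-\alpha)$. The resulting inequality extends to $y=y(0)+I^\alpha u$ with bounded $u$, by approximating $u$ boundedly and almost everywhere by functions in $C_c^\infty(0,t)$ and applying Fatou's lemma.

Take $y_i=x_i-x_1(0)$, so that $y_1(0)=0$. Balance gives $2\sum_iy_iu_i=-\sum_{i,j}a_{ij}(x_i-x_j)^2$. Hence, for $t\ge1$,
$$\int_0^te\lesssim t^{1-\alpha_2},\qquad e(s):=\sum_{i,j}a_{ij}(s)(x_i(s)-x_j(s))^2+\sum_{\alpha_i<1}\int_0^s\frac{(x_i(s)-x_i(v))^2}{(s-v)^{1+\alpha_i}}dv.\tag{9}$$

**Step 2: small energy forces agreement.** Let $\Delta=\max_ix_i-\min_ix_i$. Suppose the edges with $\int_Ja_{ij}\ge\delta$ connect all agents, where $J=[s,s']$. We claim that $\Delta(s)\to0$ as $\mathcal E:=\int_Je\to0$, uniformly in $J$. The argument adapts the cut method of [18].

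For a fractional agent, its means over a subinterval of length $\rho$ and over either half of it differ by $\lesssim\rho^{(\alpha_i-1)/2}\mathcal E^{1/2}$. Repeated halving and Hölder continuity give
$$\operatorname{osc}_Jx_i\lesssim\rho^{\alpha_i}+\rho^{(\alpha_i-1)/2}\mathcal E^{1/2}\qquad\text{for every }\rho>0.$$
So the fractional agents move by at most $\zeta$ on $J$, where $\zeta\to0$ with $\mathcal E$.

If $\Delta(s)\ge nG>0$, the agents split at time $s$ into an upper group $S$ and a lower group, separated by a gap of at least $G$. Let $b(v)$ be the total weight between the groups. While the gap remains at least $G/2$, we have $\int b\le4\mathcal E/G^2$.

Once $\min_Sx$ has fallen by more than $\zeta$, it is attained only by integer-order agents, and its derivative is at least $-b$ almost everywhere. The maximum of the lower group behaves symmetrically. Thus the gap stays at least $G-2\zeta-8\mathcal E/G^2$, which exceeds $G/2$ for small $\mathcal E$. By continuity it does so throughout $J$. Then $\int_Jb\le4\mathcal E/G^2<\delta$ for small $\mathcal E$, a contradiction.

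**Step 3: the limit.** We show that $t^{-1}\int_0^t\Delta\to0$ implies $x_i\to x^*$ for all $i$. Let $\bar x$ be the mean state of the agents of order $\alpha_1$, and put $v_t(s)=\bar x(ts)-x^*$ on $(0,1)$.

By (9), the family $(v_t)_{t\ge1}$ is bounded in the Sobolev space $W^{\alpha_1/2,2}(0,1)$, which embeds compactly in $L^2(0,1)$. Balance gives
$$\sum_iI^{1-\alpha_i}(x_i-x_i(0))=0.$$
The terms with $\alpha_i>\alpha_1$ are $o(t^{1-\alpha_1})$, so $I^{1-\alpha_1}v_t\to0$ uniformly. This operator is bounded and injective on $L^2(0,1)$. Hence $v_t\to0$ in $L^2$.

Therefore $\mu=\max_i|x_i-x^*|$ has time average tending to zero. By uniform continuity, for each $\varepsilon>0$ the integers $q$ with $\mu\le\varepsilon$ on $[q,q+1]$ have density one.

Fix $0<\theta\le1/16$ and put $R=\theta t$. Apply Lemma 2 with $p=L=1$, with $w_q$ the indicator of those integers, and with $E=Q_{3R}\cap\{|x-x^*|\le\varepsilon\}$. Together with Lemma 1 for $R'=t/2$, it gives for large $t$
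$$\mu(t)\le\varepsilon+(1-c)\sup_{s\ge t/2}\mu(s)+C\theta^{\alpha_1}.$$
Let $t\to\infty$, and then $\varepsilon,\theta\to0$. We obtain $\mu\to0$.

**Step 4: conclusion.** In (a), assume (B) and $T=o(t^{\alpha_2})$. By (9),
$$\int_0^t\int_s^{s+T(t)}e(v)\,dv\,ds\lesssim T(t)\,t^{1-\alpha_2}=o(t).$$
Step 2 gives $t^{-1}\int_0^t\Delta\to0$, and Step 3 gives consensus.

Conversely, suppose $T(t_\nu)\gtrsim t_\nu^{\alpha_2}$ along a sequence, spaced as in the proof of Theorem 1. Give all edges of the complete graph weight $\gamma/n$, but switch them off on $J_\nu$ outside $[0,1)+T(t_\nu)\mathbb Z$. Condition (A) holds. Take $x_1(0)=1$ and the other initial values $0$, so that $x^*\ne x_2(0)$. Since $\int_{J_\nu}\sum_ja_{2j}=O(t_\nu^{1-\alpha_2})$, Step 3 and Lemma 3 exclude consensus.

In (b), (9) gives $\int_0^\infty e<\infty$. If the graph is connected, Step 2 with $\delta=1$ and large $s'$ gives $\Delta(s)\to0$. Otherwise, let $S$ be a component not containing agent 1. All its agents have integer order. Start them at $1$ and the others at $0$. The total weight $b$ between $S$ and its complement is integrable, so $\min_Sx\ge\exp(-\int_0^\infty b)>0$. By Step 3, consensus would force convergence to $x^*=0$, so it fails. ∎

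**Remark 1.** The counterexample in Theorem 1 explains formula (5). The agent of lowest order holds a dissenting value, and the walk takes about $t^{\alpha_1}$ steps there. A fraction $1/T$ of these steps meet an open link. Each relay passes the walk on with probability about $r_i(T)$. The second smallest order is absent because the worst case uses that agent as the leader.

## 5. Examples

Take four agents with $\gamma=1$. Let $m$ of them have order $1$ and the others order $0.9$. The case $m=2$ has the orders used in the example of [11]. The results of Section 4 give the following exact conditions for (A) to guarantee consensus.

| $m$ | Directed weights, bounded delays | Balanced weights, no delays |
|---|---|---|
| 0 | $T=o(t^{3/16})$ | $T=o(t^{0.9})$ |
| 1 | $T-0.9\log t+2.9\log\log t\to-\infty$ | $T=o(t^{0.9})$ |
| 2 | $T-0.45\log t+0.5\log\log t\to-\infty$ | $T=o(t^{0.9})$ |
| 3 | $T-0.45\log t+0.5\log\log t\to-\infty$ | every $T$ |

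For instance, windows of length $t^{1/6}$ always suffice for the four fractional agents. If one agent is replaced by an ordinary integrator, even windows of length $\log t$ can fail.

## 6. Conclusions

We have determined exactly how fast the communication windows of system (2) may grow under condition (A), in the worst case over digraphs and weights. With at least three agents, one integer-order agent changes the directed threshold from a power of $t$ to a logarithm. In balanced networks without delays, one fractional agent imposes no restriction on the windows, while a second one does.

Under condition (B), our directed threshold is exact for fully fractional networks. When $n\ge3$ and integer-order agents are present, it is determined only up to a constant factor in $T$. That constant, and the effect of delays in an agent's own state, are left open.
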